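# The Optimal Training Cost of Functional Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In functional bilevel optimization, the inner objective is strongly convex in a prediction function. That function is reached through an over-parameterized model, and the objective may have no useful curvature in the model's parameters. We determine how much training such problems require. For linearly parameterized models, such as kernel machines and linearized networks, finding an $\varepsilon$-stationary point takes $\Theta(\varepsilon^{-5/2})$ gradient and Hessian-vector computations when the model represents both the prediction and the adjoint function. It takes $\Theta(\varepsilon^{-3})$ when nothing is assumed about representing the adjoint. The bounds match up to constant factors, cover all intermediate cases, and involve neither a dimension nor the smallest eigenvalue of the model. The lower bounds hold for all randomized algorithms. The optimal method is a multiscale form of functional implicit differentiation, whose guarantees also extend to greedily trained networks that learn their features.

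## 1 Introduction

Bilevel optimization tunes an *outer-level* variable through its effect on the solution of an *inner-level* problem. Its complexity theory rests on curvature of the inner objective in the inner parameters, which over-parameterized models lack. Petrulionyte, Mairal and Arbel (2024) observed that curvature is often present in function space. They studied the problem

$$
\min_{\omega\in\Omega}\ \mathcal F(\omega):=L_{out}(\omega,h^\star_\omega)\quad\text{s.t.}\quad h^\star_\omega=\arg\min_{h\in\mathcal H}L_{in}(\omega,h),\tag{FBO}
$$

where $L_{in}$ is strongly convex on an $L_2$ space $\mathcal H$. At each outer step, their method *FuncID* trains one model for the prediction function $h^\star_\omega$ and another for an *adjoint function* $a^\star_\omega$.

Their convergence theorem takes the errors of both trainings as given, and they leave open how these errors relate to the optimization work performed. A kernel whose eigenvalues tend to zero has an infinite condition number, however well conditioned the loss is in $\mathcal H$. It is thus unclear how much computation functional strong convexity saves. It is also unclear whether the adjoint has to be learnable, although it contains a density ratio that the model was never designed to represent.

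We answer both questions. Suppose that each $h^\star_\omega$ is represented by a linear model with parameters of norm at most $R$, and that the initial optimality gap is at most $\Delta$. Up to constants, the optimal numbers of oracle queries are as follows.

| The model represents | One total gradient, to accuracy $\varepsilon$ | An $\varepsilon$-stationary point |
|---|---|---|
| $h^\star_\omega$ and $a^\star_\omega$ | $R\,\varepsilon^{-1}$ | $\Delta R\,\varepsilon^{-5/2}$ |
| $h^\star_\omega$ only | $R\,\varepsilon^{-2}$ | $\Delta R\,\varepsilon^{-3}$ |

The problem is therefore tractable even when the adjoint cannot be approximated at all. Moreover, gradient descent takes $\Delta\varepsilon^{-2}$ outer steps. As a function of $\varepsilon$, the optimal average cost of a step is thus the *square root* of the cost of one total gradient.

Section 2 states the general result. It also gives the fact behind it: the Jacobian of $h^\star_\omega$ inherits approximability from the inner solutions. Section 3 turns this fact into an algorithm, and Section 4 shows that the algorithm is optimal. All proofs are in the appendices.

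**Related work on the complexity of bilevel optimization.** For strongly convex inner problems, known bounds are polynomial in the parametric condition number (Ghadimi and Wang, 2018; Chen, Ma and Zhang, 2025), and some polynomial dependence is necessary (Chen and Zhang, 2025). Chen, Xu and Zhang (2024) obtain similar bounds under a Polyak–Łojasiewicz inequality. They also show that merely convex inner problems are intractable for zero-respecting algorithms. See Dong et al. (2026) for recent Newton-type methods beyond strong convexity. Our inner problems need not satisfy a Polyak–Łojasiewicz inequality.

In the functional setting, El Khoury et al. (2025, 2026a, 2026b) study the statistical error for regularized kernel models, conditional-moment problems and over-parameterized networks. We study the computational cost, for which we know of no earlier matching bounds.

**Origin of the tools.** Recursive gradient estimation is due to Fang et al. (2018), among others, and Arora et al. (2023) organize it along a binary tree. Testing a residual against a sensitivity is classical in finite element analysis (Becker and Rannacher, 2001). Our lower bound inserts quadratic chains (Nesterov, 2004) between the links of a non-convex chain (Carmon et al., 2020), as Li et al. (2021) do for min-max problems. We handle randomization with the lifting idea of Chewi et al. (2023).

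## 2 A Theoretical Framework for the Cost of Training

### 2.1 Functional bilevel problems in $L_2$ spaces

Let $\Omega$ and $\mathcal V$ be Euclidean spaces, and let $\mathbb P,\mathbb Q$ be distributions of pairs $(x,y)$. Let $\mathcal H$ be the space of $\mathcal V$-valued functions of $x$ that are square integrable under $\mathbb P$. We write $\|\cdot\|$ for its norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for the $L_1$ and $L_\infty$ norms. The objectives are

$$
L_{in}(\omega,h)=\mathbb E_{\mathbb P}[\ell_{in}(\omega,h(x),x,y)],\qquad L_{out}(\omega,h)=\mathbb E_{\mathbb Q}[\ell_{out}(\omega,h(x),x,y)].
$$

We keep the integrability and growth hypotheses of Petrulionyte et al. (2024, Proposition 2.3). We quantify regularity by one constant $L\ge1$, uniform in $(x,y)$. The second argument of the losses is called $v$, and matrices carry the operator norm.

- **(A)** $L^{-1}I\preceq\partial_v^2\ell_{in}\preceq LI$ and $\|\partial_{\omega,v}\ell_{in}\|\le L$. Both derivatives are $L$-Lipschitz in $(\omega,v)$.
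- **(B)** $\partial_v\ell_{out}$ is bounded by $L$ and $L$-Lipschitz in $(\omega,v)$, and $\partial_\omega\ell_{out}$ is $L$-Lipschitz in $v$. The marginal of $x$ under $\mathbb Q$ has a density $r\le L$ with respect to its marginal under $\mathbb P$.
- **(C)** $\nabla\mathcal F$ is $L$-Lipschitz, and $\mathcal F(0)-\inf\mathcal F\le\Delta$.

The notation $\lesssim$ hides factors that depend only on $L$. With all derivatives evaluated at $(\omega,h(x),x,y)$, define

$$
\begin{aligned}
(C(\omega,h)a)(x)&=\mathbb E_{\mathbb P}[\partial_v^2\ell_{in}\mid x]\,a(x), & B(\omega,h)a&=\mathbb E_{\mathbb P}[\partial_{\omega,v}\ell_{in}\,a(x)],\\
d(\omega,h)(x)&=r(x)\,\mathbb E_{\mathbb Q}[\partial_v\ell_{out}\mid x], & g(\omega,h)&=\mathbb E_{\mathbb Q}[\partial_\omega\ell_{out}].
\end{aligned}
$$

A subscript $\omega$ denotes evaluation at $(\omega,h^\star_\omega)$. The proposition just cited states that

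$$
\nabla\mathcal F(\omega)=g_\omega+B_\omega a^\star_\omega,\qquad a^\star_\omega=-C_\omega^{-1}d_\omega.\tag{1}
$$

### 2.2 Models, queries and optimal complexity

A *model* is a symmetric subset $\mathcal D$ of the unit ball of $\mathcal H$. We set

$$
\mathcal M_R=R\cdot\operatorname{conv}(\mathcal D),\qquad \|s\|_*=\sup_{f\in\mathcal D}\langle f,s\rangle .
$$

In a *linear model*, $\mathcal D$ is the image of the unit ball of a Hilbert space $\Theta$ under a linear map $\tau$ with $\|\tau\|\le1$. Then $\|s\|_*=\|\tau^*s\|$. Nothing else is assumed on the spectrum of $\tau$. For a two-layer network, $\mathcal D$ is the set of normalized neurons with both signs.

For a linear model, write $G_{in}(\omega,\theta)=L_{in}(\omega,\tau\theta)$ and $G_{out}(\omega,\theta)=L_{out}(\omega,\tau\theta)$. A *query* consists of two points $(\omega,\theta),(\omega',\theta')$, a direction $(u,\xi)$ and a threshold $\lambda>0$. The answer contains the values and gradients of $G_{in},G_{out}$ at $(\omega,\theta)$, and their Hessians applied to $(u,\xi)$, for every block that exists. It also contains $\tau^*E\tau\xi$, where $E$ is multiplication by

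$$
\mathbb E_{\mathbb P}\big[\operatorname{clip}_\lambda\big(\partial_v^2\ell_{in}(\omega,h(x),x,y)-\partial_v^2\ell_{in}(\omega',h'(x),x,y)\big)\,\big|\,x\big].\tag{2}
$$

Here $h=\tau\theta$, $h'=\tau\theta'$ and $\operatorname{clip}_\lambda(M)=M\min\{1,\lambda/\|M\|\}$.

This last vector is a difference of two Hessian-vector products, clipped sample by sample. Like the other answers, it is an ordinary expectation computed by back-propagation. If $\ell_{in}$ is quadratic in $v$, the clipping is never active in our algorithm, and the standard oracle suffices.

**Theorem 2.1 (Optimal complexity).** *Let $L$ exceed a numerical constant, and let $\varepsilon$ be smaller than a constant depending on $L$. Let $\Delta,R\ge1$ and $S\in[R,\infty]$. Consider all problems satisfying (A)–(C), in any dimensions and with any linear model, such that*

$$
h^\star_\omega\in\mathcal M_R\quad\text{and}\quad a^\star_\omega\in\mathcal M_S\qquad\text{for all }\omega,
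$$

*where $S=\infty$ means no condition on $a^\star_\omega$. Define*

$$
P_\varepsilon=\min\Big\{\varepsilon^{-1},\ \max\Big\{\varepsilon^{-1/2},\ \Big(\frac{S}{R\varepsilon}\Big)^{1/3}\Big\}\Big\}.
$$

*Up to factors depending only on $L$, the worst-case number of queries that is necessary and sufficient is*

1. *$\Delta RP_\varepsilon/\varepsilon^{2}$ for finding $\omega$ with $\|\nabla\mathcal F(\omega)\|\le\varepsilon$;*
2. *$RP_\varepsilon^2$ for estimating $\nabla\mathcal F(0)$ within $\varepsilon$.*

*The upper bounds are attained by a deterministic algorithm. The lower bounds hold for every randomized algorithm with success probability $2/3$.*

The table in the introduction corresponds to $S=R$ and $S=\infty$. The parameters representing $h^\star_\omega$ are not required to depend continuously on $\omega$.

### 2.3 The Jacobian inherits approximability

Let $J_\omega:\Omega\to\mathcal H$ be the derivative of $\omega\mapsto h^\star_\omega$. Replacing $a^\star_\omega$ in (1) by any function $a$ produces the error

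$$
g_\omega+B_\omega a-\nabla\mathcal F(\omega)=-J_\omega^*(C_\omega a+d_\omega).\tag{3}
$$

The adjoint residual may thus be large, provided that it is nearly orthogonal to the range of $J_\omega$. The next proposition, a form of Landau's interpolation inequality, shows that orthogonality to the model is enough.

**Proposition 2.2 (Inherited approximability).** *Assume (A) and (B), and that $\operatorname{dist}(h^\star_\omega,\mathcal M_R)\le t^2$ for some $t>0$ and all $\omega$. Then for all $\omega,u\in\Omega$ and $s\in\mathcal H$,*

$$
\operatorname{dist}\big(J_\omega u,\mathcal M_{2R\|u\|/t}\big)\lesssim t\|u\|,\qquad \|J_\omega^*s\|\lesssim\frac Rt\|s\|_*+t\|s\|.
$$

The second bound does not depend on $\omega$. A residual that was made harmless at one outer iterate therefore stays harmless at all later ones.

## 3 Multiscale Functional Implicit Differentiation

Our method has three components: two training procedures, a dyadic schedule of corrections, and the gradient formula (1).

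### 3.1 Training procedures

Write $Q_{C,e}(f)=\frac12\langle f,Cf\rangle+\langle e,f\rangle$, where $L^{-1}I\preceq C\preceq LI$. Both procedures take an integer *resolution* $K$.

- $\texttt{Train}(Q,R',K)$ receives an $L^{-1}$-strongly convex, $L$-smooth objective $Q$ on $\mathcal H$, with minimizer $f_Q$. It returns $f$ with $\|f-f_Q\|\lesssim R'/K+\operatorname{dist}(f_Q,\mathcal M_{R'})$.
- $\texttt{Fit}(C,e,K)$ returns $f$ with $\|f\|\lesssim\|e\|$ and $\|Cf+e\|_*\lesssim\|e\|/K$.

**Proposition 3.1 (Cost of training).** *For a linear model, both procedures can be implemented with $O(K)$ gradients of their objective with respect to $\theta$. For any compact $\mathcal D$, they can be implemented with $O(K^2)$ greedy steps, each of which maximizes a linear form over $\mathcal D$.*

### 3.2 The algorithm

Let the step length $\eta\le1$ be a power of $1/4$, and put $P_0=\eta^{-1/2}$. Let the *period* $P$ be a power of two in $[P_0,\eta^{-1}]$. For iteration $n$, set

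$$
b_n=\gcd(n,P),\quad n^-=n-b_n,\quad \rho_n=\eta b_n,\quad t_n=(Pb_n^3)^{-1/4},\quad K_n=\lceil R/t_n^2\rceil .
$$

In particular, $b_0=P$. We write $\hat C_n,\hat B_n,\hat d_n$ for $C,B,d$ evaluated at $(\omega_n,\hat h_n)$.

> **Algorithm 1 (Multiscale FuncID).** Set $\omega_0=0$ and $N=\lceil\Delta/\eta^2\rceil$. For $n=0,\dots,N-1$:
>
> *Prediction function.*
> - If $b_n\ge P_0$, set $\hat h_n=\texttt{Train}(L_{in}(\omega_n,\cdot),R,K_n)$.
> - Otherwise, let $m=P_0\lfloor n/P_0\rfloor$ and $e=\hat B_m^*(\omega_n-\omega_{n^-})$. Set $\hat h_n=\hat h_{n^-}+\texttt{Train}(Q_{\hat C_m,e},\,2R\rho_n/t_n,\,K_n)$.
>
> *Adjoint function.*
> - If $b_n=P$, set $\bar a_n=\texttt{Train}(Q_{\hat C_n,\hat d_n},\,\eta RP^3,\,K_n)$ and $e_n=\hat C_n\bar a_n+\hat d_n$.
> - Otherwise, set $\bar a_n=\hat a_{n^-}$ and $e_n=E_n\bar a_n+\hat d_n-\hat d_{n^-}$. Here $E_n$ is the operator (2) for $(\omega_n,\hat h_n)$, $(\omega_{n^-},\hat h_{n^-})$ and $\lambda=2L^3\rho_n$.
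> - In both cases, set $\hat a_n=\bar a_n+\texttt{Fit}(\hat C_n,e_n,K_n)$.
>
> *Outer step.* Set $\hat g_n=g(\omega_n,\hat h_n)+\hat B_n\hat a_n$ and $\omega_{n+1}=\omega_n-\eta\,\hat g_n/\|\hat g_n\|$, with $0/0=0$.
>
> Return the iterate $\hat\omega$ with the smallest $\|\hat g_n\|$.

The algorithm differs from the usual warm start in two ways. It starts from iterate $n^-$ instead of $n-1$, so errors accumulate over at most $1+\log_2P$ corrections. It also fits only the *change* in the adjoint residual, which is small even when the residual itself is large. Only $O(1+\log P)$ copies of the model are needed at any time.

### 3.3 Convergence guarantees

The following result allows any model, and it allows the model to be misspecified.

**Theorem 3.2 (Upper bound).** *Assume (A)–(C) and $\Delta,R\ge1$. Assume also that, for all $\omega$,*

$$
\operatorname{dist}(h^\star_\omega,\mathcal M_R)\le P^{-2},\qquad \operatorname{dist}(a^\star_\omega,\mathcal M_{\eta RP^3})\le L^3\eta P.\tag{4}
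$$

*The second condition holds automatically when $P=\eta^{-1}$. Then*

$$
\max_{n<N}\|\hat g_n-\nabla\mathcal F(\omega_n)\|\lesssim\eta\qquad\text{and}\qquad\|\nabla\mathcal F(\hat\omega)\|\lesssim\eta .
$$

*If a call at resolution $K$ costs $O(K^q)$ for a fixed $q\ge1$, the total cost is $O(\Delta\,\eta^{-2}R^qP^{2q-1})$.*

Taking $q=1$ gives the upper bounds in Theorem 2.1. Taking $q=2$ covers networks grown one neuron at a time, as in Bach (2017). These need $O(\Delta R^2\varepsilon^{-7/2})$ greedy steps when $S=R$, and $O(\Delta R^2\varepsilon^{-5})$ when $S=\infty$.

## 4 Lower Bounds

An algorithm is *zero-respecting* if its queries and its output are supported on coordinates where some earlier answer was non-zero. When started at zero, this class includes the usual forms of implicit differentiation, unrolling and penalty methods, as well as Algorithm 1.

**Theorem 4.1 (Lower bound).** *There are numerical constants $L_0,c>0$ with the following property. Let $L\ge L_0$ and $\varepsilon\le c$, and consider the class of Theorem 2.1. For each task below and each randomized algorithm, there is an instance with a least-squares inner loss on which the algorithm fails with probability at least $1/2$:*

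1. *finding an $\varepsilon$-stationary point with $c\,\Delta RP_\varepsilon/\varepsilon^2$ queries;*
2. *estimating $\nabla\mathcal F(0)$ within $\varepsilon$ with $c\,RP_\varepsilon^2$ queries.*

*For zero-respecting algorithms, the instance can be chosen with scalar predictions, $\mathcal V=\mathbb R$.*

The instance is a sequence of long valleys. The entrance to each valley is revealed only by the inner product of $h^\star_\omega$ and $a^\star_\omega$. Computing this product requires carrying information across a chain of about $RP_\varepsilon^2$ parameters, and that work cannot begin until the previous valley has been found.

## 5 Discussion and concluding remarks

Strong convexity in function space makes bilevel optimization tractable without any curvature in the parameters. The price is an exponent between $5/2$ and $3$, where single-level optimization has exponent $2$. The position in this range depends on how well the model represents the adjoint function.

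The results have three limits. Queries return exact expectations, as in full-batch training, and we do not determine the optimal cost with mini-batches. Optimality is proved for linear models, whereas for networks that learn features we only bound the number of greedy steps, each of which may be hard. Finally, the lower bound against arbitrary randomized algorithms uses a large output dimension. Whether randomization helps for scalar predictions remains open.

## A Preliminary Results

### A.1 Regularity estimates

**Lemma A.1.** *Under (A) and (B), the following hold.*

1. *The norms $\|J_\omega u\|_\infty$ and $\|h^\star_{\omega+u}-h^\star_\omega\|_\infty$ are at most $L^2\|u\|$. Moreover, $\|h^\star_{\omega+u}-h^\star_\omega-J_\omega u\|_\infty\lesssim\|u\|^2$ and $\|a^\star_\omega\|_\infty\le L^3$.*
2. *We have $C_\omega J_\omega=-B_\omega^*$, identity (3), and $\|J_\omega^*s\|\le L^2\|s\|_1$.*
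3. *The maps $g$ and $B$ are $O(1)$-Lipschitz in $h$, and $d$ is $O(1)$-Lipschitz in $(\omega,h)$. The operator $M=C(\omega,h)-C(\omega,h')$ satisfies*

$$
\|Ma\|_1\le L\|h-h'\|\,\|a\|,\qquad\|Ma\|\le L\|h-h'\|\,\|a\|_\infty .
$$

*Proof.* For almost every $x$, the value $h^\star_\omega(x)$ is the unique zero of $v\mapsto\mu(\omega,v):=\mathbb E_{\mathbb P}[\partial_v\ell_{in}(\omega,v,x,y)\mid x]$. By the finite-dimensional implicit function theorem, its derivative in $\omega$ is $-(\partial_v\mu)^{-1}\partial_\omega\mu$. By (A), this derivative is bounded by $L^2$ and is $O(1)$-Lipschitz in $\omega$, uniformly in $x$. Together with $\|d_\omega\|_\infty\le L^2$, this proves item 1 and $C_\omega J_\omega=-B_\omega^*$.

By (1), the left side of (3) equals $B_\omega(a-a^\star_\omega)=-J_\omega^*C_\omega(a-a^\star_\omega)$, which is its right side. The bound on $J_\omega^*$ is dual to the bound on $J_\omega$. Item 3 follows from the pointwise Lipschitz bounds, $r\le L$ and Hölder's inequality. ∎

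### A.2 Proof of Proposition 2.2

Let $\|u\|=1$. By Lemma A.1, $J_\omega u$ is within $O(t)$ of $(h^\star_{\omega+tu}-h^\star_\omega)/t$. Since $\mathcal M_R-\mathcal M_R\subset\mathcal M_{2R}$, this quotient is within $2t$ of $\mathcal M_{2R/t}$. Homogeneity gives the first bound.

Now write $J_\omega u=f+f'$ with $f\in\mathcal M_{2R/t}$ and $\|f'\|\lesssim t$. Then $\langle J_\omega u,s\rangle\lesssim(R/t)\|s\|_*+t\|s\|$. Taking the supremum over unit vectors $u$ gives the second bound. ∎

### A.3 Proof of Proposition 3.1

**The procedure Train.** We use two standard bounds on the gap $Q(f)-\inf_{\mathcal M_{R'}}Q$.

- For a linear model, $K$ accelerated projected gradient steps on $\{\|\theta\|\le R'\}$, started at zero, give a gap of at most $2LR'^2/K^2$ (Beck and Teboulle, 2009, Theorem 4.4).
- For compact $\mathcal D$, $K^2$ Frank–Wolfe steps give a gap of at most $8LR'^2/K^2$ (Jaggi, 2013, Theorem 1).

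In both cases,

$$
\frac1{2L}\|f-f_Q\|^2\le Q(f)-Q(f_Q)\le\frac{8LR'^2}{K^2}+\frac L2\operatorname{dist}(f_Q,\mathcal M_{R'})^2 .
$$

**The procedure Fit for linear models.** We use a classical Chebyshev iteration (Nemirovsky, 1992). Let $p$ be the polynomial of degree $K$ with

$$
p(\sin^2\phi)=\frac{\sin((2K+1)\phi)}{(2K+1)\sin\phi}.
$$

Then $p(0)=1$. On $[0,1]$ we have $|p(z)|\le1$ and $\sqrt z\,|p(z)|\le1/(2K+1)$.

Put $\tilde p(z)=(1-p(z))/z$ and $U=L^{-1/2}C^{1/2}\tau$, so that $\|U\|\le1$. Return $f=\tau\xi$ with $\xi=-L^{-1}\tilde p(U^*U)\tau^*e$. This uses $\tau^*e$ and $K-1$ products with $\tau^*C\tau$. Since $\tau^*e=L^{1/2}U^*C^{-1/2}e$, we get

$$
Cf+e=C^{1/2}\,p(UU^*)\,C^{-1/2}e .
$$

Hence $\|Cf+e\|\le L\|e\|$, which gives $\|f\|\lesssim\|e\|$. Moreover,

$$
\|\tau^*(Cf+e)\|=L^{1/2}\|U^*p(UU^*)C^{-1/2}e\|\le L\|e\|/(2K+1).
$$

**The procedure Fit by greedy steps.** Let $Q=Q_{C,e}$. Starting at zero, repeat $f\leftarrow f-L^{-1}\|\nabla Q(f)\|_*\,f'$, where $f'\in\mathcal D$ maximizes $\langle f',\nabla Q(f)\rangle$. Each step lowers $Q$ by at least $\|\nabla Q(f)\|_*^2/(2L)$, while $Q(0)-\min Q\le L\|e\|^2/2$. One of the first $K^2$ iterates thus has $\|\nabla Q(f)\|_*\le L\|e\|/K$. It also has $Q(f)\le0$, so $\|f\|\le2L\|e\|$. ∎

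## B Convergence Analysis

### B.1 Proof of Theorem 3.2

The *chain* of $n$ is the sequence $n,n^-,(n^-)^-,\dots$, stopped at the first multiple of $P$. The numbers $b_k$ along a chain are strictly increasing powers of two. When $b_k<P$, we have $\|\omega_k-\omega_{k^-}\|\le\rho_k$. The definitions also give

$$
\eta\le P^{-1}\le t_k\le b_k^{-1},\qquad\rho_kt_k=\eta\,(b_k/P)^{1/4}.\tag{5}
$$

By (4), Proposition 2.2 therefore applies with $t=t_k$. Summing geometric series along any chain gives

$$
\sum_k\rho_k\le2,\qquad\sum_k\rho_kt_k\lesssim\eta,\qquad\sum_{k:\,b_k\ge P_0}b_k^{-2}\lesssim\eta.\tag{6}
$$

A subscript $n$ on $h^\star,a^\star,J,B,C,d,g$ stands for $\omega_n$. The second condition in (4) is automatic for $P=\eta^{-1}$ because $\|a^\star_\omega\|\le L^3$.

**Accuracy of the prediction function.** If $b_n\ge P_0$, the guarantee of $\texttt{Train}$ and (5) give

$$
\|\hat h_n-h^\star_n\|\lesssim t_n^2+P^{-2}\lesssim b_n^{-2}\le\eta.\tag{7}
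$$

Suppose now that $b_n<P_0$. Let $m=P_0\lfloor n/P_0\rfloor$ and $u=\omega_n-\omega_{n^-}$. The quadratic passed to $\texttt{Train}$ has minimizer $f=-\hat C_m^{-1}\hat B_m^*u$. Since $C_mJ_m=-B_m^*$,

$$
f-J_mu=-\hat C_m^{-1}\big[(\hat B_m-B_m)^*u+(\hat C_m-C_m)J_mu\big].
$$

Lemma A.1 and (7) at $m$ bound the norm of this difference by $O(\eta\rho_n)$, which is $O(t_n\rho_n)$. By Proposition 2.2, $f$ is then within $O(t_n\rho_n)$ of $\mathcal M_{2R\rho_n/t_n}$. The radius $2R\rho_n/t_n$ divided by $K_n$ is at most $2\rho_nt_n$. Hence

$$
\|\hat h_n-\hat h_{n^-}-J_m(\omega_n-\omega_{n^-})\|\lesssim\rho_nt_n.\tag{8}
$$

The chain of $n$ passes through $m$, and all its members before $m$ use this same $m$. Summing (8) over them gives $\|\hat h_n-\hat h_m-J_m(\omega_n-\omega_m)\|\lesssim\eta$. We also have $\|\omega_n-\omega_m\|^2\le(\eta P_0)^2=\eta$. The Taylor bound of Lemma A.1 and (7) now show that

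$$
\|\hat h_n-h^\star_n\|\lesssim\eta\qquad\text{for every }n.\tag{9}
$$

**Increments of the prediction function.** Let $b_n<P$. We can write

$$
\hat h_n-\hat h_{n^-}=f_n+\zeta_n,\qquad\|f_n\|_\infty\le L^2\rho_n.\tag{10}
$$

If $b_n<P_0$, take $f_n=J_m(\omega_n-\omega_{n^-})$. Then $\|\zeta_n\|\lesssim\rho_nt_n$ by (8). Otherwise take $f_n=h^\star_n-h^\star_{n^-}$. Then $\|\zeta_n\|\lesssim b_n^{-2}$ by (7), applied at $n$ and $n^-$.

By (6), $\sum_k\|\zeta_k\|\lesssim\eta$ along any chain. In particular, $\|\hat h_n-\hat h_{n^-}\|\lesssim\rho_n$.

**Size of the adjoint corrections.** Let $b_n=P$. Since $a^\star_n$ is bounded and $C_na^\star_n+d_n=0$, Lemma A.1 and (9) give $\|\hat C_na^\star_n+\hat d_n\|\lesssim\eta$. The minimizer $-\hat C_n^{-1}\hat d_n$ is thus within $O(\eta)$ of $a^\star_n$. By (4) and $K_n\ge RP^2$, the function $\bar a_n$ is within $O(\eta P)$ of this minimizer. Hence $\|e_n\|\lesssim\rho_n$ and $\|\hat a_n\|\lesssim1$.

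Now let $b_n<P$. Clipping gives $\|E_n\|\le2L^3\rho_n$, and the Lipschitz bound on $d$ gives $\|\hat d_n-\hat d_{n^-}\|\lesssim\rho_n$. Therefore $\|e_n\|\lesssim\rho_n(1+\|\hat a_{n^-}\|)$. The guarantee of $\texttt{Fit}$ yields

$$
1+\|\hat a_n\|\le(1+O(\rho_n))(1+\|\hat a_{n^-}\|).
$$

Multiplying along the chain and using (6), we get $\|\hat a_n\|\lesssim1$ and $\|e_n\|\lesssim\rho_n$ for every $n$.

It follows that $s_k:=\hat C_k(\hat a_k-\bar a_k)+e_k$ satisfies $\|s_k\|\lesssim\rho_k$ and $\|s_k\|_*\lesssim\rho_kt_k^2/R$. By Proposition 2.2,

$$
\|J_\omega^*s_k\|\lesssim\rho_kt_k\qquad\text{for every }k\text{ and every }\omega.\tag{11}
$$

**Telescoping the residual.** Let $\hat r_k=\hat C_k\hat a_k+\hat d_k$. If $b_k=P$, then $\hat r_k=s_k$. Otherwise,

$$
\hat r_k-\hat r_{k^-}=s_k+w_k,\qquad w_k:=(\hat C_k-\hat C_{k^-}-E_k)\,\hat a_{k^-}.
$$

By (A) and (10), the matrix clipped in $E_k$ has norm at most $2L^3\rho_k+L\|\zeta_k(x)\|$. Clipping therefore changes it by at most $L\|\zeta_k(x)\|$. The Cauchy–Schwarz inequality gives $\|w_k\|_1\lesssim\|\zeta_k\|$. Summing along the chain of $n$, and using (6), (11) and item 2 of Lemma A.1, we obtain

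$$
\|J_n^*\hat r_n\|\lesssim\sum_k\rho_kt_k+\sum_k\|\zeta_k\|\lesssim\eta .
$$

**Accuracy of the total gradient.** Lemma A.1, (9) and $\|\hat a_n\|\lesssim1$ give

$$
\|\hat g_n-g_n-B_n\hat a_n\|\lesssim\eta,\qquad\|C_n\hat a_n+d_n-\hat r_n\|_1\lesssim\eta .
$$

Combining these bounds with (3) and the previous step gives $\|\hat g_n-\nabla\mathcal F(\omega_n)\|\lesssim\eta$.

**Descent.** By (C) and the last estimate, $\mathcal F(\omega_{n+1})\le\mathcal F(\omega_n)-\eta\|\hat g_n\|+O(\eta^2)$. Summing over $N\ge\Delta/\eta^2$ steps gives $\min_n\|\hat g_n\|\lesssim\eta$. Hence $\|\nabla\mathcal F(\hat\omega)\|\lesssim\eta$.

**Cost.** Iteration $n$ makes at most three calls, each with $K_n\le2R(Pb_n^3)^{1/2}$. Since $N\ge P$, at most $2N/b$ iterations have $b_n=b$. The total cost is therefore at most a constant times

$$
\sum_{b=1,2,4,\dots,P}\frac Nb\,R^q(Pb^3)^{q/2}=O(NR^qP^{2q-1}).\qquad∎
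$$

### B.2 Upper bounds in Theorem 2.1

Choose a power $\eta$ of $1/4$ in $(c'\varepsilon/4,c'\varepsilon]$, where $c'$ is small and depends only on $L$. Let $P$ be the smallest power of two in $[\eta^{-1/2},\eta^{-1}]$ with $\eta RP^3\ge S$. If there is none, let $P=\eta^{-1}$. Then (4) holds and $P\asymp P_\varepsilon$.

All functions built by Algorithm 1 have the form $\tau\theta$. The vectors $g$ and $\tau^*\hat d$ are partial gradients of $G_{out}$. The operators $\tau^*\hat C\tau$, $\hat B\tau$ and $\tau^*\hat B^*$ are blocks of the Hessian of $G_{in}$. Each gradient required by Proposition 3.1, and each $\hat g_n$, thus costs $O(1)$ queries.

Theorem 3.2 with $q=1$ gives item 1. The iteration $n=0$ alone gives item 2. ∎

## C Proof of the Lower Bound

In this appendix, all hidden constants are numerical. Set

$$
\delta=4\varepsilon,\qquad p=\min\big\{\delta^{-1},\max\{\delta^{-1/2},(S/(R\delta))^{1/3}\}\big\},\qquad\rho=12\kappa\delta p,
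$$

where $\kappa\ge2$ is a numerical constant fixed in Lemma C.2. Note that $p\asymp P_\varepsilon$. There are two cases.

- **Case I:** $p>\delta^{-1/2}$. We set $w=12/p$. In this case $R\delta p^3\le S$.
- **Case II:** $p=\delta^{-1/2}$. We set $w=12\delta$.

In both cases, $12\delta\le w\le\rho/\kappa$. Finally, set

$$
K=\lfloor Rp^2/1728\rfloor,\qquad m=\lfloor\Delta/(26\delta\rho)\rfloor .
$$

For small $\varepsilon$, we have $K\ge2$, $m\ge1$, $K\gtrsim RP_\varepsilon^2$ and $mK\gtrsim\Delta RP_\varepsilon/\varepsilon^2$.

### C.1 The model

**Lemma C.1.** *There are a matrix $A:\mathbb R^K\to\mathbb R^{2K-1}$ and vectors $j_1,j_K\in\mathbb R^{2K-1}$ with the following properties.*

1. *$\|A\|\le1$, and $A^*A$ is tridiagonal.*
2. *$A^*j_1$ is supported on coordinate $1$, $A^*j_K$ is supported on coordinate $K$, and $\langle j_1,j_K\rangle=1$.*
3. *Each of $j_1,j_K$ has entries bounded by $2/\sqrt K$ and has a preimage under $A$ of norm at most $6K$.*

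*Proof.* Let $A\theta=\frac13\big((\theta_{k+1}-\theta_k)_{k<K},(\theta_k/K)_{k\le K}\big)$. Then $9A^*A=\Lambda+K^{-2}I$, where $\Lambda$ is the Laplacian of a path. This proves item 1.

Define $\nu\in(0,1/K]$ by $2\cosh\nu-2=K^{-2}$, and let $\xi_k=\cosh((k-\frac12)\nu)\in[1,2]$. The vector $A^*A\xi$ vanishes except in coordinate $K$. Summing its coordinates shows that the last one is

$$
\lambda=\frac1{9K^2}\sum_k\xi_k\ge\frac1{9K}.
$$

Let $\xi'$ be $\xi$ in reverse order. Set $j_K=A\xi/\sqrt{\lambda\xi_1}$ and $j_1=A\xi'/\sqrt{\lambda\xi_1}$. Item 2 follows from symmetry and $\langle A\xi,A\xi'\rangle=\lambda\xi_1$. Item 3 follows from $\|\xi\|\le2\sqrt K$, $|\xi_{k+1}-\xi_k|\le2/K$ and $(\lambda\xi_1)^{-1/2}\le3\sqrt K$. ∎

For an integer $D$ chosen later, let

$$
\Omega=(\mathbb R^D)^m,\qquad\Theta=(\mathbb R^K\otimes\mathbb R^D)^m,\qquad\mathcal V=(\mathbb R^{2K-1}\otimes\mathbb R^D)^m .
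$$

We denote the $\mathbb R^D$-valued components of $\omega$ and $\theta$ by $\omega^i$ and $\theta^{i,k}$. We take $\mathbb P=\mathbb Q$ to be a point mass, so that $\mathcal H=\mathcal V$. The map $\tau$ acts as $A\otimes I_D$ on each of the $m$ blocks. Fix a unit vector $u\in\mathbb R^D$.

### C.2 The objectives

Let $\chi$ be smooth and non-increasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $|\chi'|\le2$. The map $\pi_s(y)=\chi(\|y\|/s)\,y$ is the identity on the ball of radius $s$. It satisfies $\|\pi_s\|\le2s$, $\|\nabla\pi_s\|\le4$ and $\|\nabla^2\pi_s\|\lesssim1/s$.

**The valleys.** Put $z_i=\langle u,\pi_{\kappa\rho}(\omega^i)\rangle$ for $1\le i\le m$, with $z_0=2\rho$ and $z_{m+1}=0$. Define

$$
\psi(t)=1-\chi(t/\rho),\qquad\varphi(t)=\int_0^t(s+6\delta)\big(1-\chi(8s/\delta)\big)\,\chi\big(s/(2\rho)\big)\,ds,
$$

$$
f(\omega)=\tfrac12\|\omega\|^2-\sum_{i=1}^m\psi(z_{i-1})\varphi(z_i).
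$$

Both $\psi$ and $\varphi$ are non-negative and non-decreasing, and both vanish on $(-\infty,\delta/8]$. For $k=0,1,2$, we have $|\psi^{(k)}|\lesssim\rho^{-k}$ and $|\varphi^{(k)}|\lesssim\rho^{2-k}$. The Hessian of $f$ is block tridiagonal with bounded blocks, so $\|\nabla^2f\|\lesssim1$. Since $\varphi(t)\le t^2/2+24\delta\rho$ and $|z_i|\le\|\omega^i\|$, we also have $f\ge-24m\delta\rho$.

**The gates.** Define

$$
\sigma_i=\chi(2\|\omega^i\|/\rho),\qquad\gamma_i=\big(1-\chi(4\sigma_i^2)\big)\,\chi\Big(16\sum_{j<i}\sigma_j^2\Big).
$$

On the support of $\gamma_i$, we have $\sigma_i^2\ge1/4$ and $\sum_{j<i}\sigma_j^2\le1/8$. The supports are therefore disjoint. On the support of $\gamma_i$, the sum $\sum_{j<i}\sigma_j^2$ has gradient $O(\rho^{-1})$ and a block diagonal Hessian of norm $O(\rho^{-2})$. Hence $\|\nabla^k\gamma_i\|\lesssim\rho^{-k}$ for $k\le2$.

**A slow map and a fast map.** Define $X,Y:\Omega\to\mathcal V$ block by block:

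$$
X_i(\omega)=\gamma_i\,\psi(z_{i-1})\;j_1\otimes u,\qquad Y_i(\omega)=\gamma_i\;j_K\otimes\pi_w(\omega^i)/w .
$$

Near any point, at most one block is non-zero. For $k\le2$, it follows that

$$
\|\nabla^kX\|\lesssim\rho^{-k},\qquad\|\nabla^kY\|\lesssim w^{-k},\qquad X(\omega)\in\mathcal M_{6K},\qquad Y(\omega)\in\mathcal M_{12K}.\tag{12}
$$

**The losses.** The two cases exchange the roles of these maps:

$$
(h_\omega,a_\omega)=\big(w^2Y,\ (\delta/w)X\big)\ \text{ in Case I},\qquad(h_\omega,a_\omega)=\big(\delta X,\ wY\big)\ \text{ in Case II}.
$$

Let $\ell_{in}=\frac12\|v-h_\omega\|^2$ and $\ell_{out}=f(\omega)-\langle a_\omega,v\rangle$. Then $h^\star_\omega=h_\omega$ and $a^\star_\omega=a_\omega$. In both cases,

$$
\mathcal F=f-\delta w\langle X,Y\rangle=f-\delta\sum_{i=1}^m\gamma_i^2\,\psi(z_{i-1})\,\langle u,\pi_w(\omega^i)\rangle .
$$

**Membership in the class.** In Case I, we have $w\lesssim1$, $\delta/w\le1$ and $\delta/(w\rho)\lesssim1$. In Case II, we have $w\lesssim1$ and $\delta/\rho^2\lesssim1$. By (12), $h_\omega$ has bounded first and second derivatives, and $a_\omega$ is bounded and Lipschitz. This gives (A) and (B).

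Next, $\|\nabla^2\mathcal F\|\lesssim1+\delta/w\lesssim1$. We also have $\mathcal F(0)=0$ and $\mathcal F\ge-24m\delta\rho-2\delta w\ge-\Delta$. This gives (C). None of these constants depends on $m$, $K$ or $D$.

Finally, (12) gives radii for $h_\omega$ and $a_\omega$. In Case I, they are $12Kw^2\le R$ and $6K\delta/w\le R\delta p^3\le S$. In Case II, both are at most $144K\delta\le R\le S$.

**Lemma C.2 (No early stationary point).** *If $\kappa$ is a large enough numerical constant, then $z_m<2\rho$ implies $\|\nabla\mathcal F(\omega)\|\ge\delta/2$.*

*Proof.* Let $i\ge1$ be the first index with $z_i<2\rho$, so that $\psi(z_{i-1})=1$. The partial gradient in $\omega^i$ is

$$
\nabla_i\mathcal F=\omega^i-\big[\varphi'(z_i)+\psi'(z_i)\varphi(z_{i+1})\big]\nabla_iz_i-\delta\gamma_i^2\,\nabla\pi_w(\omega^i)u+e .
$$

The term $e$ comes from differentiating the factor $\gamma_j^2\psi(z_{j-1})$ of the one active block $j$, if there is one. Its norm is $O(\delta w/\rho)$. The bracket is non-negative and is $O(\rho)$. The constants in these two bounds do not depend on $\kappa$. In particular, $\|e\|\le\delta/8$ for large $\kappa$.

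If $\|\omega^i\|\ge\kappa\rho$, the first term dominates and the claim follows. Otherwise $z_i=\langle u,\omega^i\rangle$ and $\nabla_iz_i=u$, and three possibilities remain.

- If $z_i\ge\delta/4$, then $\varphi'(z_i)=z_i+6\delta$. Hence $\langle\nabla_i\mathcal F,u\rangle\le-6\delta+4\delta+\delta/8$.
- If $z_i<\delta/4$ and $\|\omega^i\|\le w$, then $\sigma_i=1$. For $j<i$ we have $\|\omega^j\|\ge z_j\ge2\rho$, so $\sigma_j=0$. Thus $\gamma_i=1$, and $\langle\nabla_i\mathcal F,u\rangle\le\delta/4-\delta+\delta/8$.
- If $z_i<\delta/4$ and $\|\omega^i\|>w$, then $\psi'(z_i)=0$ and $\varphi'(z_i)\le7\delta$. Hence $\|\nabla_i\mathcal F\|\ge12\delta-7\delta-4\delta-\delta/8$.

Each possibility gives $\|\nabla_i\mathcal F\|\ge\delta/2$. ∎

### C.3 Progress made by one query

Order the $m(K+1)$ vector variables as

$$
\theta^{1,1},\dots,\theta^{1,K},\ \omega^1,\ \theta^{2,1},\dots,\theta^{2,K},\ \omega^2,\ \dots,\ \omega^m .
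$$

Call a subspace $W\subset\mathbb R^D$ *uninformative* if the projection of $u$ onto $W$ has norm at most $\delta/(16\kappa\rho)$. In that case, $\omega^i\in W$ implies $|z_i|\le\delta/8$. Let $Z_n\subset\Omega\times\Theta$ be the subspace in which the first $n$ variables lie in $W+\mathbb Ru$ and all others lie in $W$.

**Lemma C.3.** *Let $W$ be uninformative. If the points and the direction of a query lie in $Z_n$, then all vectors in the answer lie in $Z_{n+1}$.*

*Proof.* The objectives $G_{in}$ and $G_{out}$ are linear combinations of $f$, $\|\tau\theta\|^2$, $\|X\|^2$, $\|Y\|^2$, $\langle X,\tau\theta\rangle$ and $\langle Y,\tau\theta\rangle$. By Lemma C.1, the last two are constant multiples of

$$
\sum_i\gamma_i\,\psi(z_{i-1})\langle u,\theta^{i,1}\rangle\qquad\text{and}\qquad\sum_i\gamma_i\langle\pi_w(\omega^i),\theta^{i,K}\rangle .
$$

The gates depend only on the norms $\|\omega^j\|$, the maps $\pi_s$ are radial, and $A^*A$ is tridiagonal. The partial gradient in any variable is therefore a linear combination of that variable, its neighbors in the ordering, and $u$. The explicit vector $u$ occurs in only two places:

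- in the gradient for $\omega^i$, with a factor $\psi'(z_i)$ or $\varphi'(z_i)$;
- in the gradient for $\theta^{i,1}$, with the factor $\psi(z_{i-1})$.

Consider a variable in a position beyond $n+1$. It lies in $W$, and so do its neighbors. The factors above then vanish, so its partial gradient lies in $W$.

Both gradients thus map the linear space $Z_n$ into $Z_{n+1}$. Differentiating along $Z_n$ gives the same conclusion for Hessian-vector products. The operator (2) is zero, because $\partial_v^2\ell_{in}$ is constant. ∎

### C.4 Proof of Theorem 4.1

**Random rotations.** Draw independent uniform orthogonal maps $O_\Omega$ and $O_\Theta$. Present the algorithm with $G_{in}(O_\Omega\omega,O_\Theta\theta)$ and $G_{out}(O_\Omega\omega,O_\Theta\theta)$. This instance belongs to the same class. Suppose that the algorithm makes $T$ queries. Counting its output, it submits at most $3T+1$ vectors in each of $\Omega$ and $\Theta$.

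Fix the internal randomness of the algorithm, and draw $3T+1$ independent standard Gaussian vectors in each space. We generate each rotation $O$ progressively. At any time, $O$ has been revealed on the span $\mathcal S$ of the vectors exchanged so far. Conditionally on this information, its restriction to $\mathcal S^\perp$ is a uniform isometry onto $(O\mathcal S)^\perp$.

- Suppose that a submitted vector has a non-zero component orthogonal to $\mathcal S$. The image of the normalized component is uniform on the unit sphere of $(O\mathcal S)^\perp$. We generate it as the normalized projection onto $(O\mathcal S)^\perp$ of the next unused Gaussian vector.
- The answer of the unrotated instance is now determined. We reveal the preimages under $O$ of its vectors, which adds these vectors to $O\mathcal S$.

This produces the correct joint law of the rotations and the run. Moreover, the image of each submitted vector lies in the span of the Gaussian vectors and the earlier unrotated answers.

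**The Gaussian vectors are uninformative.** Let $W$ be the span of all $\mathbb R^D$-valued components of all the Gaussian vectors. Its law is rotation invariant, and its dimension is at most $(3T+1)m(K+1)$. The expected squared norm of the projection of $u$ onto $W$ is therefore at most $(3T+1)m(K+1)/D$. By Markov's inequality, $W$ is uninformative with probability at least $1/2$ once $D$ is large enough.

**Failure of the algorithm.** We work on this event, in unrotated coordinates. Each $Z_n$ is the product of a subspace of $\Omega$ and a subspace of $\Theta$, and these contain the Gaussian vectors. By Lemma C.3 and induction, the $n$-th query lies in $Z_{n-1}$ and its answer lies in $Z_n$. The output lies in the $\Omega$-factor of $Z_T$.

If $T<m(K+1)$, the output has $\omega^m\in W$, so $z_m\le\delta/8$. Lemma C.2 gives $\|\nabla\mathcal F\|\ge2\varepsilon$ at the output.

If $T\le K$, the first block of the output lies in $W$. The first block of $\nabla\mathcal F(0)$ is $-\delta u$, whose distance from $W$ exceeds $\delta/2=2\varepsilon$. The output is therefore not within $\varepsilon$ of $\nabla\mathcal F(0)$.

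In each case, averaging yields fixed rotations for which the algorithm fails with probability at least $1/2$. The estimates of $mK$ and $K$ at the start of this appendix give items 1 and 2.

**Scalar predictions.** Take $D=1$, $u=1$ and $W=\{0\}$. For a zero-respecting algorithm, Lemma C.3 gives the same induction without rotations. It remains to realize $G_{in}$ and $G_{out}$ with scalar predictions.

Let $x=(k,s)$ be uniform on $\{1,\dots,2K-1\}\times\{\pm1\}^m$ under both $\mathbb P$ and $\mathbb Q$. Identify $v\in(\mathbb R^{2K-1})^m$ with the function

$$
x\mapsto\sqrt{2K-1}\,\sum_{i=1}^ms_iv_{i,k}.
$$

This identification is an isometry into $L_2$. The scalar losses $\frac12(v-h_\omega(x))^2$ and $f(\omega)-a_\omega(x)v$ therefore produce the same objectives.

Only one block of $X$ or $Y$ is active near any $\omega$, and the entries of $j_1,j_K$ are bounded by $2/\sqrt K$. The derivative bounds in (12) thus hold pointwise in $x$. Hence (A)–(C) remain valid with a numerical constant $L$. ∎

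Theorem 4.1 and Appendix B.2 together prove Theorem 2.1.
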